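\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mydef}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\spr}{\mathrm{sp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{The Exponential Rule Can Square the Backlog:\\ Sharp Laws and a Remedy for Loss Tolerant Multicast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The loss tolerances of multicast video users can be enforced through token queues. The exponential rule looks like the natural scheduler for these queues. On a single fading channel it is throughput optimal, has the best overflow exponent, and is heavy traffic optimal under complete resource pooling. Yet it has been seen to miss loss tolerances that the Maximum Weight (MW) policy meets. We show that the rule has a defect that these optimality theorems do not detect. Consider i.i.d.\ finite state channels and a load at distance $\eps$ from a boundary point of the capacity region at which no proper subset of the users is critical. If the point lies on one facet, the mean backlog is asymptotically optimal. If it lies on two or more, the mean backlog is $\Theta(\eps^{-1/\eta})$, where $\eta\in(0,1)$ is the exponent of the rule. For the usual $\eta=1/2$, this is the square of the order attained by MW. For exactly two facets, we find the leading constant. In one group of $M$ identical users with independent channels, the lower bound holds at every margin from $1/M$ to a small multiple of $1/\sqrt M$. Finally, we give a multicast policy that uses no statistics, has the best overflow exponent, and keeps the mean of the longest queue $O(\eps^{-1}\ln M)$ at every margin $\eps>0$.
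\end{abstract}

\section{Introduction}
A video decoder can conceal a fair number of missing packets. A base station that multicasts video is therefore free to let different receivers miss different packets, and need not cater to its weakest receiver at all times. Zuhra, Chaporkar and Karandikar~\cite{zuhra} turned this observation into a scheduling problem for evolved Multimedia Broadcast Multicast Services (eMBMS). Each User Equipment (UE) is given a token queue, fed at the rate at which it must be served. Physical Resource Blocks (PRBs) are then matched to multicast groups so as to keep these queues stable.

Stability alone is not what a viewer experiences. A token queue counts the packets that its UE is still owed, so one would like the longest queue to be short. This is the objective for which the Exponential (Queue length) rule, EXP-Q, is known to be optimal in several senses. It is thus surprising that in the simulations of~\cite{zuhra}, the multicast version of EXP-Q leaves several UEs above their tolerances after $10^6$ sub-frames, while the Maximum Weight (MW) policy satisfies all of them.

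This observation leads us to ask how large the backlog of EXP-Q really is. We find that the rule is stable, but that its queues can settle at a level polynomially higher than necessary. It keeps the queues so close to each other that it gives up capacity in correcting their random fluctuations. We determine the size of this effect and show how to remove it while keeping the optimal overflow exponent. We do not claim to reproduce the experiment of~\cite{zuhra}, for which the parameters of the rule are not reported.

\subsection{Related Literature}
In~\cite{ss}, Shakkottai and Stolyar study the exponential rule for one time varying channel and prove that it is throughput optimal. In~\cite{sss}, Shakkottai, Srikant and Stolyar prove that it minimizes the longest weighted queue in the heavy traffic limit. They assume complete resource pooling, under which the load approaches the relative interior of a facet of the capacity region. In~\cite{stolyarld}, Stolyar proves that it maximizes the decay rate of the overflow probability of the longest queue. These are the results closest to ours. None of them gives the size of the backlog when more than one capacity constraint is nearly tight.

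MW~\cite{te} has backlog $O(1/\eps)$ whatever the geometry. Its heavy traffic behavior is known under resource pooling~\cite{stolyarmw,es} and in some systems without it~\cite{ms}. Its finite horizon behavior is studied in~\cite{liu,liang}. In~\cite{vl}, the authors show that the weights $Q_k^\alpha$ approach the best overflow exponent as $\alpha\to\infty$. In~\cite{logrule}, the authors argue, with the support of simulations, that the exponential rule sacrifices mean delay by balancing queues too strongly. Our results show that this sacrifice can change the order of the backlog. That fluctuations can decide the stability of a queue balancing policy was shown for longest queue first in~\cite{dw}.

Our proofs use exponential drift bounds in the manner of~\cite{hajek}, workload identities as in~\cite{es}, and limits of stationary equations as in~\cite{bdm}. The constant in Theorem~\ref{th:ridge} reflects the classical formulas for Brownian motion between two barriers~\cite{harrison}. The proposed policy borrows the hyperbolic cosine potential of~\cite{spencer} and the square root temperature of online learning~\cite{cbl}.

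\subsection{Contributions}
All results concern i.i.d.\ channels with finitely many states. We call a boundary point of the capacity region \emph{fully loaded} if no proper subset of the UEs is critical there.

$\bullet$ We determine the order of the EXP-Q backlog at every fully loaded point. It is asymptotically optimal if the point lies on one facet, which is a steady state counterpart of~\cite{sss}. It is $\Theta(\eps^{-1/\eta})$ in every other case, whatever the other parameters of the rule.

$\bullet$ When exactly two facets meet at such a point, we prove that the scaled queues converge to an explicit constant.

$\bullet$ At a fully loaded point on two or more facets, we show that EXP-Q exceeds some loss tolerance by at least order $n^{-\eta/(1+\eta)}$ over $n$ sub-frames. The excess under MW is $O(n^{-1/2})$.

$\bullet$ We show that a large group needs no special choice of tolerances. For $M$ identical UEs with independent channels, the lower bound holds at all margins from $1/M$ to a small multiple of $1/\sqrt M$, with a constant independent of $M$.

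$\bullet$ We propose a policy that attains both the best overflow exponent and a mean backlog of $O(\eps^{-1}\ln M)$. It needs one counter and one matching per sub-frame. We know of no earlier policy that has both guarantees without using statistics.

Sections~\ref{sec:model} and~\ref{sec:problem} set up the model and the problem. Section~\ref{sec:exp} treats EXP-Q, Section~\ref{sec:new} presents the new policy, and Section~\ref{sec:conc} concludes. Proofs are collected in the appendix.

\section{System Model}\label{sec:model}
We use the model of~\cite{zuhra}. A cell has $M\ge2$ UEs, divided into $L$ multicast groups, and $N$ PRBs. The channel state $S[t]$ records which UEs can decode their stream on which PRBs in sub-frame $t$. The states are i.i.d.\ over time and may be arbitrarily correlated across UEs and PRBs. We discard states of probability zero.

After observing $S[t]$, the base station matches groups to PRBs. This produces a service vector $\mu[t]$ from a finite set $\mathcal M(S[t])\subseteq\{0,1\}^M$. UE $k$ loses a packet when $\mu_k[t]=0$, and it tolerates a loss fraction $\tilde\ell_k$. Its token queue evolves as
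\begin{align*}
Q_k[t+1]&=(Q_k[t]+A_k[t]-\mu_k[t])^+\\
&=Q_k[t]+A_k[t]-\mu_k[t]+U_k[t],
\end{align*}
where $U_k[t]\ge0$ is the unused service. The arrivals $A_k[t]$ are Bernoulli with mean $\lambda_k=1-\tilde\ell_k$. They are independent of each other, of the past, and of the current channel state and allocation.

Lemma~\ref{lem:stable} and Theorems~\ref{th:main} and~\ref{th:ridge} do not depend on the multicast structure. For these, we allow arbitrary nonempty sets $\mathcal M(s)\subseteq\{0,\dots,B\}^M$ and $\mathrm{Binomial}(B,\lambda_k/B)$ arrivals. This includes the multi-rate unicast downlink for which EXP-Q was designed. Elsewhere $B=1$.

We write $\|Q\|=\max_kQ_k$, $\bar Q=\frac1M\sum_kQ_k$ and $\spr(Q)=\max_kQ_k-\min_kQ_k$. The Euclidean norm is $|\cdot|$, the probability simplex in $\mathbb R^M$ is $\cP$, and $\one$ is the vector of ones.

\section{Problem Definition}\label{sec:problem}
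Let $h_s(\theta)=\max_{\mu\in\mathcal M(s)}\theta\cdot\mu$ and $h(\theta)=\E h_S(\theta)$.

\begin{mydef}
Capacity region and margin: The capacity region is the nonnegative part of the polyhedron
\[
\mathcal R=\{x\in\mathbb R^M:\theta\cdot x\le h(\theta)\ \text{for all }\theta\in\cP\}.
\]
The margin of $\lambda$ is $\min_{\theta\in\cP}\{h(\theta)-\theta\cdot\lambda\}$.
\end{mydef}
The margin is the largest amount by which all tolerances can be lowered without leaving $\mathcal R$.

\begin{mydef}
Fully loaded point: Let $\nu\in(0,B)^M$ lie on the boundary of $\mathcal R$. Let $c_1,\dots,c_r\in\cP$ be the normals of the facets containing it, so that
\[
K:=\mathrm{conv}\{c_1,\dots,c_r\}=\{\theta\in\cP:h(\theta)=\theta\cdot\nu\}.
\]
We call $\nu$ fully loaded if every $c_i$ has only positive entries.
\end{mydef}
We approach such a point along $\lambda=\nu-\eps v$, where $v$ is a fixed positive vector, and put $b_i=c_i\cdot v$. For $v=\one$, the parameter $\eps$ is the margin.

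\begin{mydef}
Excess loss and overflow exponent: Start with empty queues. The excess loss of UE $k$ over $n$ sub-frames is
\[
e_k(n)=\frac1n\sum_{t<n}\E[1-\mu_k[t]]-\tilde\ell_k\ \le\ \frac{\E Q_k[n]}n.
\]
The overflow exponent of a policy is
\[
\liminf_{x\to\infty}\ -\frac1x\ln\sup_t\PP(\|Q[t]\|\ge x).
\]
\end{mydef}

Our benchmark is MW, which maximizes $Q[t]\cdot\mu$. At margin $\eps\ge0$, the drift of $|Q|^2$ under MW is at most $MB^2-2\eps M\bar Q$. For $B=1$ this gives the standard bounds
\begin{equation}\label{eq:mw}
e_k(n)\le\sqrt{M/n},\qquad \E\bar Q\le1/(2\eps),
\end{equation}
the second in steady state. We seek the corresponding quantities for EXP-Q.

\section{Token Queues under the EXP-Q Rule}\label{sec:exp}
\subsection{Construction}
Fix $\eta\in(0,1)$, $\beta>0$ and a positive vector $\gamma\in\cP$. EXP-Q chooses $\mu\in\mathcal M(S[t])$ to maximize $w\cdot\mu$, where
\begin{equation}\label{eq:exp}
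w_k=\frac{\gamma_ke^{Q_k/T}}{\sum_l\gamma_le^{Q_l/T}},\qquad T=\beta+\bar Q^{\,\eta}.
\end{equation}
We call $T$ the temperature. Ties are broken by any fixed, possibly randomized, function of $(Q,S)$.

The general rule has $a_kQ_k$ in place of $Q_k$. Measuring queue $k$ in units of $1/a_k$ reduces it to~\eqref{eq:exp}, and the proofs of Theorems~\ref{th:main}--\ref{th:session} are unaffected by this change. As in~\cite{ss}, $\bar Q$ is an average over the queues. In a fixed system, any other divisor can be absorbed into $\beta$ and the $a_k$.

\begin{lemma}\label{lem:stable}
At every positive margin, the queues under EXP-Q have a stationary distribution, and every stationary distribution has finite moments of all orders.
\end{lemma}
\begin{proof}See Appendix~\ref{app:collapse}.\end{proof}
Statements about the steady state apply to every stationary distribution.

\subsection{Backlog near the Boundary}
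For a load $\lambda$, define the centered noise
\[
\xi_\theta=\theta\cdot(A-\lambda)-\big(h_S(\theta)-h(\theta)\big).
\]
The variances in the next two theorems are evaluated at $\lambda=\nu$.

\begin{theorem}\label{th:main}
Let $\nu$ be fully loaded and $\lambda=\nu-\eps v$. Under EXP-Q in steady state, as $\eps\downarrow0$:
\begin{enumerate}
\item[(a)] If $r=1$, then $\E\|Q\|\sim\Var(\xi_{c_1})/(2b_1\eps)$.
\item[(b)] If $r\ge2$, then $\E\|Q\|=\Theta(\eps^{-1/\eta})$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The value in (a) matches the usual single server lower bound on $\E[c_1\cdot Q]$, which holds for every policy~\cite{es}. At fully loaded points, EXP-Q is therefore either asymptotically optimal or wrong by a power of $\eps$.

The reason for (b) is as follows. The difference of the workloads $c_1\cdot Q$ and $c_2\cdot Q$ is a random walk as long as no capacity is given up on either facet. EXP-Q confines this walk to an interval of length of order $T$, which costs capacity at a rate of order $1/T$. Only order $\eps$ is available. The queues must therefore grow until $\bar Q^{\,\eta}$ is of order $1/\eps$. With two facets, this balance can be solved exactly.

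\begin{theorem}\label{th:ridge}
In the setting of Theorem~\ref{th:main}, let $r=2$. Put $\sigma^2=\Var(\xi_{c_1}-\xi_{c_2})$ and
\[
J=\sum_k(c_{1k}-c_{2k})\ln\frac{c_{1k}}{c_{2k}},\qquad
\hat b=\frac{b_2-b_1}{\ln b_2-\ln b_1},
\]
with $\hat b=b_1$ if $b_1=b_2$. Then, for every UE $k$,
\[
\eps^{1/\eta}Q_k\ \longrightarrow\ \Big(\frac{\sigma^2}{2J\hat b}\Big)^{1/\eta}\quad\text{in }L^1 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:ridge}.\end{proof}

The limit is deterministic and does not involve $\beta$ or $\gamma$. The large mean is thus not caused by rare events: every queue is this long almost all the time. In particular, an overflow exponent says nothing about levels below this one.

\subsection{Losses in a Finite Session}
\begin{theorem}\label{th:session}
Let $\nu$ be fully loaded with $r\ge2$. There is $\kappa>0$ such that, for all large $n$ and all $\lambda=\nu-\eps v$ with $0\le\eps\le n^{-1/2}$, EXP-Q satisfies
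\[
\max_ke_k(n)\ge\kappa\,n^{-\eta/(1+\eta)} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:session}.\end{proof}
For $\eta=1/2$ this is $n^{-1/3}$, against $n^{-1/2}$ in~\eqref{eq:mw}.

\subsection{Large Multicast Groups}
One might hope that a typical load is far from the places where facets meet. The next result shows that in a large group, even equal tolerances produce the blow-up.

\begin{theorem}\label{th:large}
Consider one group of $M$ UEs and $N\ge2$ PRBs. Each UE decodes on each PRB independently with probability $p\in(0,1)$. Let the tolerances be equal, and use~\eqref{eq:exp} with equal $\gamma_k$. There are $\kappa,\delta_0>0$, depending only on $N,p,\beta,\eta$, such that at every margin $\eps$ with $1/M\le\eps\le\delta_0/\sqrt M$,
\[
\E\bar Q\ge\kappa\,\eps^{-1/\eta}\quad\text{in steady state.}
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:large}.\end{proof}

In this system, the choice of PRB can lower the common loss by $\Theta(1/\sqrt M)$. Suppose that a small fixed fraction of this gain is held in reserve and that $\eta=1/2$. The average queue is then $\Omega(M)$ under EXP-Q and $O(\sqrt M)$ under MW.

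\subsection{An Example with Three UEs}
Take the channel of Theorem~\ref{th:large} with $M=3$, $N=2$ and $p=1/2$. Inside $\cP$, the function $h$ changes slope on the lines $\theta_i=\theta_j$ and $\theta_i=\theta_j+\theta_k$. Hence $c_1=(1,1,1)/3$ and $c_2=(2,1,1)/4$ are normals of adjacent facets. Weights strictly between them rank the values of $(\mu_1,\mu_2+\mu_3)$ in the increasing order
\[
(0,0),\ (0,1),\ (1,0),\ (0,2),\ (1,1),\ (1,2).
\]
The better PRB gives these values with probabilities $(1,8,7,9,24,15)/64$. The midpoint of the common edge of the two facets is therefore $\nu=(23/32,5/8,5/8)$. There
\[
J=\frac{\ln2}6,\qquad\sigma^2=\frac1{144}\Big(\frac{327}{256}+\frac{375}{256}\Big)=\frac{39}{2048},
\]
where the two terms come from the tokens and the channel. For tolerances $(9/32,3/8,3/8)+\eps\one$ and $\eta=1/2$, Theorem~\ref{th:ridge} gives
\[
\E Q_k\sim\Big(\frac{117}{2048\ln2}\Big)^2\frac1{\eps^2}.
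\]
Under MW, the average queue is at most $1/(2\eps)$.

\section{Proposed Resource Allocation Algorithm}\label{sec:new}
\subsection{Clocked Weights}
EXP-Q sets its temperature by how long the queues are. We set it by how long they have stayed long. An overflow to level $x$ typically takes time of order $x$, so a temperature that grows like the square root of time remains negligible during it. Persistent congestion, in contrast, lasts long enough for the temperature to reach order $1/\eps$.

Let $\Lambda=\ln(2M)$. The policy $\Gamma_C$ keeps an integer counter $\tau$, initially $0$, and does the following in each sub-frame.
\begin{enumerate}
\item Set $T=\sqrt{1+\tau/\Lambda}$.
\item Choose $\mu$ to maximize $\sum_k\sinh(Q_k/T)\mu_k$.
\item Call the sub-frame \emph{congested} if $\frac1M\sum_k\cosh(Q_k/T)>e$, using the same $Q$ as in Step 2. If it is congested, replace $\tau$ by $\tau+1$. Otherwise replace $\tau$ by $(\tau-1)^+$.
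\end{enumerate}
Define
\[
I^*=\sup\big\{I\ge0:\E e^{I(\theta\cdot A-h_S(\theta))}\le1\ \text{for all }\theta\in\cP\big\}.
\]

\begin{theorem}\label{th:new}
Let the margin be $\eps>0$ and the queues start empty. There is an absolute constant $C$ such that:
\begin{enumerate}
\item[(a)] Under $\Gamma_C$, $\sup_t\E\|Q[t]\|\le C\Lambda/\eps$.
\item[(b)] The overflow exponent of $\Gamma_C$ is $I^*$. No policy, online or offline, has a larger one.
\item[(c)] Under $\Gamma_C$, $e_k(n)\le C\sqrt{\Lambda/n}$ for all $k$ and $n$. This also holds at margin zero.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:new}.\end{proof}

\subsection{Computational Complexity}
Step 2 is solved by the bipartite matching of~\cite{zuhra}. The edge between group $i$ and PRB $j$ carries the sum of $\sinh(Q_k/T)$ over the UEs of group $i$ that can decode on PRB $j$. The other steps take $O(M)$ operations. Thus $\Gamma_C$ has the same order of complexity as MW.

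\section{Conclusions}\label{sec:conc}
At fully loaded points, the good heavy traffic behavior of the exponential rule depends entirely on only one constraint being tight. A second constraint raises the backlog from order $1/\eps$ to order $\eps^{-1/\eta}$, and a large symmetric multicast group suffers at least this backlog over a wide range of loads. This cost is not the price of an optimal overflow exponent, since one counter removes it.

We have not classified boundary points that are not fully loaded, or found the leading constant when three or more facets meet. We also do not claim that $\Gamma_C$ attains the optimal constant of Theorem~\ref{th:main}(a).

\appendix
We write $\Delta X=X[t+1]-X[t]$, and $\E_t$ for expectation given the history before $S[t]$ and $A[t]$ are drawn. The positive constants $C$ and $\kappa$ may change between lines. They never depend on $\eps$, $t$ or $n$.

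\subsection{Two Drift Lemmas}
\begin{lemma}\label{lem:drift}
Let $X$ be an adapted process with $|\Delta X|\le b$. Suppose that $\E_t\Delta X\le-a$ whenever $X>x_0$, where $0<a\le b$. Put $z=a/(2b^2)$. If $X[0]\le x_0$, or if $X$ is stationary, then
\[
\E\cosh\big(z(X[t]-x_0)^+\big)\le2\quad\text{for all }t.
\]
\end{lemma}
\begin{proof}
Let $f(x)=\cosh(z(x-x_0)^+)$. Since $zb\le1/2$, Taylor's theorem gives $\Delta f(X)\le f'(X)\Delta X+z^2b^2f(X)$. We have $f'=0$ up to $x_0$, and $f'\ge z(f-1)$ everywhere. Hence
\[
\E_tf(X[t+1])\le(1-az/2)f(X[t])+az .
\]
Iterating proves the first case. In the stationary case, Jensen's inequality gives, for every $R$,
\[
\E\min\{f(X),R\}\le\E\min\{(1-az/2)^tf(X[0])+2,R\}.
\]
Let $t\to\infty$ and then $R\to\infty$.
\end{proof}

The next lemma measures the cost of confining a random walk. Write $\langle X\rangle=\frac1n\sum_{t<n}\E X[t]$.

\begin{lemma}\label{lem:spread}
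Let $Y$ be adapted and integrable, with $\Delta Y=\xi+Z$. Suppose that $|\xi|\le b$, $\E_t\xi=0$ and $\E_t\xi^2\ge\sigma_0^2$. For all $R\ge0$,
\[
\sigma_0^2\big\langle 1_{\{|Y|\le R\}}\big\rangle\le2(R+b)\Big(\langle|Z|\rangle+\frac{\E|Y[n]|}n\Big).
\]
In steady state, $\sigma_0^2\,\PP(|Y|\le R)\le2(R+b)\E|Z|$.
\end{lemma}
\begin{proof}
Let $f(y)=y^2/2$ for $|y|\le R+b$, and continue $f$ along its tangents outside this interval. Then $f$ is convex and $(R+b)$-Lipschitz, so
\[
\Delta f(Y)\ge f'(Y)\xi+\tfrac12\xi^21_{\{|Y|\le R\}}-(R+b)|Z|.
\]
Take expectations, sum over $t<n$, and use $0\le f(y)\le(R+b)|y|$. For the steady state, let $n\to\infty$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable} and Collapse of the Weights}\label{app:collapse}
Let $\KL$ denote relative entropy. For a compact convex $\Theta\subseteq\cP$, put
\[
H_\Theta(Q,T)=\max_{\theta\in\Theta}\{\theta\cdot Q-T\,\KL(\theta\|\gamma)\}.
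\]
This function is Lipschitz in $(Q,T)$. With $T$ and $w$ as in~\eqref{eq:exp}, let $\Psi=T\ln\sum_k\gamma_ke^{Q_k/T}$. Then
\begin{equation}\label{eq:gibbs}
\theta\cdot Q-T\,\KL(\theta\|\gamma)=\Psi-T\,\KL(\theta\|w).
\end{equation}
It follows that $\Psi=H_\cP(Q,T)$ and $\|Q\|-CT\le\Psi\le\|Q\|$.

At fixed temperature, Hoeffding's lemma bounds the increment of $\Psi$ by $w\cdot\Delta Q+C/T$. The increment $\Delta T$ is bounded, and it tends to $0$ as $\|Q\|\to\infty$. If $U_k>0$, then $Q_k<B$ and $w_k\le Ce^{(B-\|Q\|)/T}$. Therefore, uniformly in $\lambda$,
\begin{equation}\label{eq:psi}
\E_t\Delta\Psi\le w\cdot\lambda-h(w)+o(1)\quad\text{as }\|Q\|\to\infty .
\end{equation}
At a positive margin, Lemma~\ref{lem:drift} applies to $\Psi$. Starting from empty queues, the laws of $Q[t]$ are tight on a countable state space, so a limit of their time averages is stationary. The same lemma gives every stationary law an exponential moment. This proves Lemma~\ref{lem:stable}. \hfill$\square$

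From here through Appendix~\ref{app:session}, $\nu$ is fully loaded and $\lambda=\nu-\eps v$. Let $d(w)=\min_{\theta\in K}\KL(\theta\|w)$. Since the entries of the vectors in $K$ are bounded away from zero,
\begin{equation}\label{eq:d}
d(w)\ge\kappa\ln(1/\min_kw_k)-\ln M .
\end{equation}
The function $d:\cP\to[0,\infty]$ is continuous and vanishes exactly on $K$. For $\delta>0$, put $V_\delta=T(d(w)-\delta)$.

\begin{lemma}\label{lem:collapse}
For each $\delta>0$ there is $C$ such that $\E e^{V_\delta/C}\le C$ for all small $\eps$. This holds in steady state for $\eps>0$, and at all times from empty queues for $\eps\ge0$.
\end{lemma}
\begin{proof}
By~\eqref{eq:gibbs}, $V_\delta=\Psi-H_K(Q,T)-\delta T$, so its increments are bounded. Let $\theta$ attain $H_K$ at the current state. Using the same $\theta$ at the next state gives
\[
\E_t\Delta H_K\ge\theta\cdot\lambda-h(\theta)-o(1)\ge-C\eps-o(1).
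\]
Together with~\eqref{eq:psi}, this yields
\[
\E_t\Delta V_\delta\le-\big(h(w)-w\cdot\nu\big)+C\eps+o(1).
\]
The function $h(w)-w\cdot\nu$ has a positive minimum on the compact set $\{d\ge\delta\}$. If $V_\delta$ is large, then $w$ is in this set and $\|Q\|$ is large. Lemma~\ref{lem:drift} therefore applies, with constants independent of $\eps$.
\end{proof}

We record two consequences. First, \eqref{eq:exp} and~\eqref{eq:d} give
\begin{equation}\label{eq:sp}
\spr(Q)\le C(T+V_1^+).
\end{equation}
Second, let $\cN$ be a compact neighborhood of $K$ in $\cP$ that consists of positive vectors, and let $q$ be large. Call a state \emph{good} if $w\in\cN$ and $\|Q\|\ge q$, and \emph{bad} otherwise. In good states $\spr(Q)\le CT$. Hence $U=0$ there, and $Q_k/\bar Q\to1$ as $\|Q\|\to\infty$. Outside $\cN$ we have $d\ge2\delta$ for some $\delta>0$, and so $T\le V_\delta/\delta$. Thus, for fixed $\cN$, $q$ and $j$, and all small $\eps$,
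\begin{equation}\label{eq:bad}
\E\big[\|Q\|^j;\ \text{bad}\big]\le C .
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
Define the shortfall $D_\theta=h_S(\theta)-\theta\cdot\mu\ge0$ and the waste $Z_\theta=D_\theta+\theta\cdot U$. For $\theta\in K$,
\begin{equation}\label{eq:work}
\theta\cdot\Delta Q=\xi_\theta-\eps\,\theta\cdot v+Z_\theta ,
\end{equation}
and $\xi_\theta$ is independent of the past. Write $W_i=c_i\cdot Q$ and $Z_i=Z_{c_i}$. In steady state,
\begin{equation}\label{eq:budget}
\E Z_i=\eps b_i .
\end{equation}

We use two facts about the shortfall.
\begin{itemize}
\item[(F1)] Each $\theta\in\cP$ has a neighborhood such that $D_\theta=0$ whenever $w$ lies in it. Indeed, there are finitely many states and service vectors, so strict inequalities between their weights persist near $\theta$.
\item[(F2)] $D_\theta$ is affine in $\theta$ on $K$. Indeed, the convex functions $h_s$ have an average that is affine on $K$, so each of them is affine on $K$.
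\end{itemize}

\emph{Part (a).} By (F1), we can choose $\cN$ so that $Z_1=0$ in good states. Then~\eqref{eq:bad}, \eqref{eq:budget} and the Cauchy--Schwarz inequality give $\E[W_1Z_1]\le C\sqrt\eps$. Stationarity of $W_1^2$ yields
\[
2\eps b_1\E W_1=2\E[W_1Z_1]+\E(\Delta W_1)^2\to\Var(\xi_{c_1}).
\]
By~\eqref{eq:sp} and Jensen's inequality, $\E\,\spr(Q)=O(\eps^{-\eta})$. Part (a) follows because $0\le\|Q\|-W_1\le\spr(Q)$.

\emph{Lower bound in (b).} Let $Y=W_1-W_2$, so that $|Y|\le\spr(Q)$ and
\begin{equation}\label{eq:Y}
\Delta Y=(\xi_{c_1}-\xi_{c_2})+\eps(b_2-b_1)+Z_1-Z_2 .
\end{equation}
The first term has variance at least $\Var((c_1-c_2)\cdot A)\ge\kappa$. Lemma~\ref{lem:spread} and~\eqref{eq:budget} give $\PP(|Y|\le R)\le C(R+1)\eps$. For fixed $x>0$, \eqref{eq:sp} and Lemma~\ref{lem:collapse} now imply
\begin{align}
\PP(T\le x/\eps)&\le\PP(|Y|\le Cx/\eps)+\PP(V_1>x/\eps)\nonumber\\
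&\le Cx+o(1).\label{eq:low}
\end{align}
Taking $x$ small shows that $\bar Q\ge\kappa\eps^{-1/\eta}$ with probability at least $1/2$.

\emph{Upper bound in (b).} Let $\bar c=\frac1r\sum_ic_i$, $W=\bar c\cdot Q$ and $\tilde T=\beta+W^\eta$. Put
\[
F=H_K(Q,\tilde T)-\alpha W,\qquad\alpha=\frac{\min_ib_i}{2\max_ib_i}.
\]
The increments of $F$ are bounded, and $W/2-C\tilde T\le F\le\|Q\|$.

Let $\theta(x)$ maximize $\theta\cdot x-\KL(\theta\|\gamma)$ over $K$. By strong convexity of relative entropy, $\theta(x)$ is Lipschitz in $x$. It does not change when a multiple of $\one$ is added to $x$. The maximizer in $H_K(Q,\tilde T)$ is thus $\theta^*=\theta((Q-W\one)/\tilde T)$.

Consider a good state. The argument $(Q-W\one)/\tilde T$ is bounded and moves by $O(1/T)$ in one step, so the next maximizer is $\theta^*+O(1/T)$. Use that maximizer as a candidate at the current state. Since $\KL(\cdot\|\gamma)$ is Lipschitz on $K$, we get
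\begin{equation}\label{eq:H}
\Delta H_K(Q,\tilde T)\le\theta^*\cdot\Delta Q-\KL(\theta^*\|\gamma)\Delta\tilde T+C/T .
\end{equation}
By Taylor's theorem and~\eqref{eq:work},
\begin{equation}\label{eq:Tt}
|\E_t\Delta\tilde T|\le CW^{\eta-1}(\eps+\E_tD_{\bar c})+C/T .
\end{equation}
Since $D_w=0$, we have $D_{\theta^*}\le C|\theta^*-w|$. By (F2), $D_{\theta^*}=0$ whenever $D_{\bar c}=0$. The variable $D_{\bar c}$ takes only finitely many values. Hence
\[
D_{\theta^*}\le C|\theta^*-w|\,D_{\bar c},
\]
with $C$ independent of $\cN$ and $q$.

By~\eqref{eq:gibbs} and Pinsker's inequality, $|\theta(Q/T)-w|\le\sqrt{2d(w)}$. In good states, $\tilde T/T\to1$ as $\|Q\|\to\infty$, so $\theta^*-\theta(Q/T)\to0$. We can therefore take $\cN$ small and then $q$ large so that $D_{\theta^*}\le\alpha D_{\bar c}/2$. Also, $\theta^*\cdot v-\alpha\bar c\cdot v\ge\frac12\min_ib_i$. Combining~\eqref{eq:work}, \eqref{eq:H} and~\eqref{eq:Tt}, and increasing $q$ if necessary, we obtain
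\[
\E_t\Delta F\le-\kappa\eps+C/T\quad\text{in good states.}
\]

Finally, $\Delta(F^+)^3\le3(F^+)^2\Delta F+C(1+\|Q\|)$. The left side has stationary mean zero, by Lemma~\ref{lem:stable}. Bad states contribute at most $C$, by~\eqref{eq:bad}. Thus
\[
\eps\,\E\|Q\|^2\le C\,\E\|Q\|^{2-\eta}+C .
\]
Jensen's inequality gives
\begin{equation}\label{eq:second}
\E\|Q\|^2\le C\eps^{-2/\eta},
\end{equation}
which completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:ridge}}\label{app:ridge}
We work in steady state with $x=\eps^{1/\eta}W_2$ and $z=\eps Y$. By~\eqref{eq:low} and~\eqref{eq:second}, the laws of $x$ are tight in $(0,\infty)$ as $\eps\downarrow0$. Fix a smooth function $\psi$ with compact support in $(0,\infty)$. For every fixed $\cN$ and $q$, \eqref{eq:bad} gives
\begin{equation}\label{eq:negl}
\PP(x\in\mathrm{supp}\,\psi,\ \text{bad})=o(\eps).
\end{equation}

\emph{Step 1: Where waste occurs.} The entries of $c_1-c_2$ sum to zero. With logarithms and ratios taken entrywise, \eqref{eq:exp} therefore gives
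\[
Y=T\,(c_1-c_2)\cdot\ln(w/\gamma).
\]
Put $y_i=(c_1-c_2)\cdot\ln(c_i/\gamma)$, so that $y_1-y_2=J$. In good states with $x\in\mathrm{supp}\,\psi$, we have $\eps T=x^\eta+o(1)$. In these states $|z|<z_0$, for a constant $z_0$ that remains valid when $\cN$ is shrunk.

Let $\theta\in K$ differ from $c_2$. By (F1) and (F2), $D_{c_1}=0$ whenever $w$ is close enough to $\theta$. The same holds with the indices exchanged. Fix $\delta>0$. By compactness, we can shrink $\cN$ so that, in good states, $Z_1>0$ forces $|w-c_2|\le\delta$ and $Z_2>0$ forces $|w-c_1|\le\delta$. Thus, in good states with $x\in\mathrm{supp}\,\psi$,
\begin{equation}\label{eq:walls}
z-x^\eta y_2=
\begin{cases}
O(\delta)+o(1),&Z_1>0,\\
x^\eta J+O(\delta)+o(1),&Z_2>0.
\end{cases}
\end{equation}

\emph{Step 2: Balance of the workload difference.} Define
\[
\varphi(u)=\int_0^u\exp\big(-2(b_2-b_1)s/\sigma^2\big)\,ds .
\]
Then $\varphi(0)=0$ and $\frac{\sigma^2}2\varphi'+(b_2-b_1)\varphi=\frac{\sigma^2}2$. Let $\chi$ be smooth, compactly supported and equal to $1$ on $[-z_0,z_0]$. Put
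\[
f(x,z)=\chi(z)\psi(x)\int_0^z\varphi(s-x^\eta y_2)\,ds .
\]
We expand the identity $\E\Delta f=0$ by Taylor's theorem. By~\eqref{eq:work} and~\eqref{eq:budget}, $\E[f_x\Delta x]=O(\eps^{1+1/\eta})$. The second order terms that contain $\Delta x$ are also $O(\eps^{1+1/\eta})$, and the remainder is $O(\eps^3)$. All of these are $o(\eps^2)$ because $\eta<1$. Moreover, $(\Delta Y)^2$ differs from $(\xi_{c_1}-\xi_{c_2})^2$ by $O(\eps)$ in $L^1$. Dividing by $\eps^2$ and using~\eqref{eq:Y}, we find
\[
\E\Big[\frac{\sigma^2}2f_{zz}+(b_2-b_1)f_z\Big]+\frac1\eps\E[f_z(Z_1-Z_2)]=o(1).
\]
By~\eqref{eq:negl}, the first expectation is $\frac{\sigma^2}2\E\psi(x)+o(1)$. In the second, use~\eqref{eq:negl} and~\eqref{eq:walls}. By~\eqref{eq:budget}, the resulting error is $O(\delta)+o(1)$. Since $\delta$ is arbitrary,
\begin{equation}\label{eq:fast}
\frac{\sigma^2}2\E\psi(x)=\frac1\eps\E[\psi(x)\varphi(x^\eta J)Z_2]+o(1).
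\end{equation}

\emph{Step 3: Balance of the level.} Let $G$ satisfy $G'(x)=\psi(x)\varphi(x^\eta J)$. Expanding $\E\Delta G(x)=0$ gives
\[
\E[G'(x)(Z_2-\eps b_2)]=O(\eps^{1/\eta})=o(\eps).
\]
Substituting this in~\eqref{eq:fast}, we get
\[
\E\big[\psi(x)\big(\sigma^2/2-b_2\varphi(x^\eta J)\big)\big]\to0 .
\]
Since $\psi$ is arbitrary, every weak limit of $x$ is supported on the solutions of $\varphi(x^\eta J)=\sigma^2/(2b_2)$. The function $\varphi$ is strictly increasing, and direct integration shows that $\varphi(\sigma^2/(2\hat b))=\sigma^2/(2b_2)$. Hence $x$ converges in probability to the stated constant, and by~\eqref{eq:second} also in $L^1$. Finally, \eqref{eq:sp} and~\eqref{eq:second} give $\E|Q_k-W_2|=O(1/\eps)=o(\eps^{-1/\eta})$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:session}}\label{app:session}
Put $\rho=n^{-\eta/(1+\eta)}$ and $\omega=\langle Z_1+Z_2\rangle$. Note that $n^{-1/2}\ln n=o(\rho)$.

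By~\eqref{eq:work}, $\E(W_1[t]+W_2[t])\le n\omega$ for $t\le n$. Hence $\E|Y[n]|\le n\omega$. By~\eqref{eq:sp}, Lemma~\ref{lem:collapse} and Jensen's inequality, we also have $\E|Y[t]|\le C(1+(n\omega)^\eta)$. Apply Lemma~\ref{lem:spread} to~\eqref{eq:Y}, with $R$ equal to twice this last bound. Markov's inequality gives
\[
\kappa\le\big(1+(n\omega)^\eta\big)(\omega+\eps).
\]
If $\omega\le\rho$, the first factor is at most $2/\rho$. Since $\eps=o(\rho)$, we conclude in either case that $\omega\ge\kappa\rho$ for large $n$.

We next show that unused service is a negligible part of $\omega$. If $U\ne0$, then $\min_kQ_k<B$. Since $T=o(\|Q\|)$, \eqref{eq:sp} then gives $\|Q\|\le C(1+V_1^+)$. By Lemma~\ref{lem:collapse},
\[
\PP(U[t]\ne0)\le\PP(W_1[t]\le C\ln n)+1/n .
\]
By~\eqref{eq:work}, $W_1$ dominates the process defined by $X[0]=0$ and $X[t+1]=(X[t]+\xi_{c_1}[t]-\eps b_1)^+$. We have $\E X[n]^2\le Cn$. The mean reflection of $X$ per step is thus $\eps b_1+\E X[n]/n\le Cn^{-1/2}$. Lemma~\ref{lem:spread}, applied to $X$, gives
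\[
\big\langle1_{\{U\ne0\}}\big\rangle\le Cn^{-1/2}\ln n=o(\rho).
\]
Therefore $\langle D_{c_1}+D_{c_2}\rangle\ge\kappa\rho$. The theorem follows from the identity $\sum_kc_{ik}e_k(n)=\langle D_{c_i}\rangle-\eps b_i$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:large}}\label{app:large}
In this proof, constants do not depend on $M$. Let $X_j\in\{0,1\}^M$ be the decoding vector of PRB $j$. For $\theta\in\mathbb R^M$, put
\[
\phi(\theta)=\E\max_j\theta\cdot(X_j-p\one).
\]
We use the mean central limit theorem~\cite{goldstein}: if independent centered variables have total variance $1$, then the Wasserstein-1 distance of their sum from a standard normal variable is at most the sum of their absolute third moments. Coupling each of the $N$ independent sums with a normal variable gives
\[
\big|\phi(\theta)-g|\theta|\big|\le N\sum_k|\theta_k|^3/|\theta|^2 .
\]
Here $g>0$ is $\sqrt{p(1-p)}$ times the mean of the maximum of $N$ independent standard normal variables.

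Let $u=\one/\sqrt M$ and $\delta=\eps\sqrt M$, so that $M^{-1/2}\le\delta\le\delta_0$. For $y\perp u$ with $|y|\le1$, we obtain
\[
\big|\phi(u+y)-\phi(u)-g|y|^2/2\big|\le C(|y|^3+\delta).
\]
Put $\rho=C_1\sqrt\delta$. Choose $C_1$ large and then $\delta_0$ small, so that $gC_1^2\ge32$, $\rho\le1/4$, and
\begin{equation}\label{eq:quad}
\big|\phi(u+y)-\phi(u)-g|y|^2/2\big|\le g\rho^2/24
\end{equation}
for all $y\perp u$ with $|y|\le\rho$.

By symmetry and convexity, the margin is attained at the uniform vector. The common token rate is thus $\lambda_0=p+\phi(u)/\sqrt M-\eps$. Since $M\ge\delta_0^{-2}$, we may assume that $M\ge4$ and $\lambda_0(1-\lambda_0)\ge\kappa$.

All weights are positive, so $\mu$ always equals one of the $X_j$. Put $m=\E_t\mu-p\one$. Then $\theta\cdot m\le\phi(\theta)$ for all $\theta\in\mathbb R^M$, with equality at positive multiples of $w$. Let $G=\phi(u)-u\cdot m\ge0$. Stationarity of $u\cdot Q$ gives
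\begin{equation}\label{eq:G}
\E G+\E[u\cdot U]=\delta .
\end{equation}

\emph{Step 1: Service rates are nearly equal.} Let $m_\perp$ be the component of $m$ orthogonal to $u$. In~\eqref{eq:quad}, take $y$ of length $\rho$ in the direction of $m_\perp$. This gives $\rho|m_\perp|\le G+g\rho^2$. Hence $\E|m_\perp|\le C\sqrt\delta$.

\emph{Step 2: Weights are nearly equal.} Write $w$ as a positive multiple of $u+y$ with $y\perp u$. Suppose that $|y|\ge\rho$, and let
\[
f(s)=\phi(u+sy/|y|)-(u+sy/|y|)\cdot m .
\]
This function is convex and nonnegative, with $f(0)=G$ and $f(|y|)=0$. So $0\le f\le G$ on $[0,\rho]$. By~\eqref{eq:quad},
\[
2G\ge f(0)-2f(\rho/2)+f(\rho)\ge g\rho^2/8 .
\]
Markov's inequality and~\eqref{eq:G} now show that $\PP(|y|\ge\rho)\le1/2$.

If $|y|<\rho$, at least $3M/4$ indices satisfy $\sqrt M|y_k|\le2\rho\le1/2$. Any two such indices have
\[
|Q_k-Q_l|=T|\ln(w_k/w_l)|\le8\rho T .
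\]
Choose a pair $k\ne l$ uniformly and independently of the queues. The last inequality then holds with probability at least $1/4$. Since $\PP(T>8\E T)\le1/8$,
\begin{equation}\label{eq:pair}
\PP\big(|Q_k-Q_l|\le64\rho\,\E T\big)\ge1/8 .
\end{equation}

\emph{Step 3: The temperature is large.} We have $\Delta(Q_k-Q_l)=\xi+Z$, where $Z=m_l-m_k+U_k-U_l$. Here $|\xi|\le4$ and $\E_t\xi=0$. The independent token arrivals give $\E_t\xi^2\ge2\lambda_0(1-\lambda_0)$. Averaging over pairs, Step 1 and~\eqref{eq:G} give
\[
\E|Z|\le2\E|m_\perp|/\sqrt M+2\eps\le C\sqrt{\delta/M}.
\]
Average Lemma~\ref{lem:spread} over pairs and use~\eqref{eq:pair}. We find
\[
\kappa\le(\rho\,\E T+1)\sqrt{\delta/M}=C_1\eps\,\E T+\sqrt{\delta/M}.
\]
For small $\delta_0$, this gives $\E T\ge\kappa/\eps\ge2\beta$. By Jensen's inequality, $\E\bar Q\ge(\E T-\beta)^{1/\eta}$, and the theorem follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:new}}\label{app:new}
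In this proof, $C$ is an absolute constant. Let
\[
\Phi(Q,T)=T\ln\Big(\frac1M\sum_k\cosh(Q_k/T)\Big).
\]
The average inside the logarithm is an average of the $2M$ terms $e^{\pm Q_k/T}$. As in~\eqref{eq:gibbs}, it follows that $\Phi$ is nonincreasing and $\Lambda$-Lipschitz in $T$. It is also $1$-Lipschitz in $Q$ for the maximum norm, and $\|Q\|\le\Phi+\Lambda T$. A sub-frame is congested exactly when $\Phi>T$.

Put $u_k=\sinh(Q_k/T)/\sum_l\cosh(Q_l/T)$ and
\[
\zeta=u\cdot(A-\mu)=u\cdot A-h_S(u).
\]
Then $\sum_ku_k\le1$, $|\zeta|\le1$ and $\E_t\zeta\le-\eps\sum_ku_k$. In congested sub-frames $\sum_ku_k\ge1/2$, because $\sinh x\ge\cosh x-1$ for $x\ge0$. Since $\cosh(x^+)\le\cosh x$, Hoeffding's lemma gives
\begin{equation}\label{eq:phi}
\Phi(Q[t+1],T[t])\le\Phi(Q[t],T[t])+\zeta+\frac1{2T[t]} .
\end{equation}
We have $\Lambda>1$, $T\ge1$ and $|\Delta T|\le1/(\Lambda T)$. In congested sub-frames,
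\begin{equation}\label{eq:clock}
2\Lambda\,\Delta T\ge\frac2{3T}>\frac1{2T}.
\end{equation}

\emph{Part (a).} Let $\tau_0=\lceil10^4\Lambda/\eps^2\rceil$, and let $T_0$ be the corresponding temperature. Then $100/\eps\le T_0\le C/\eps$. Put $f(x)=(4/\eps)\ln(1+e^{\eps x/4})$. This function satisfies $0<f'<1$ and $f''\le\eps/16$, and $f'\ge1/2$ on $[0,\infty)$. Define
\[
V=\eps\tau/8+f(\Phi-T)-2\Lambda\min\{T,T_0\},
\]
so that $|\Delta V|\le6$. There are three cases.

In a congested sub-frame, $\Delta(\Phi-T)\le\zeta+1/(2T)$. If $\tau<\tau_0$, the last term of $V$ cancels $1/(2T)$, by~\eqref{eq:clock}. For every $\tau$ we therefore have
\[
\E_t\Delta V\le\frac\eps8-\frac\eps4+\frac\eps{32}+\frac1{2T_0}\le-\frac\eps{16}.
\]
In an uncongested sub-frame with $\tau>\tau_0$, we have $\Delta(\Phi-T)\le\zeta+3/T$. Hence
\[
\E_t\Delta V\le-\frac\eps8+\frac\eps{32}+\frac3{T_0}\le-\frac\eps{16}.
\]
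In all remaining states, including the initial one, $V\le\eps\tau_0/8+f(0)\le C\Lambda/\eps$.

Lemma~\ref{lem:drift} gives $\E V\le C\Lambda/\eps$ and an exponential tail for $V$, both uniformly in $t$. Moreover,
\[
\eps\tau/8+(\Phi-T)^+\le V+2\Lambda T_0 .
\]
Thus $\E\tau\le C\Lambda/\eps^2$, $\E T\le C/\eps$ and $\E\Phi\le C\Lambda/\eps$. This proves (a). It also shows that $\sup_t\PP(\tau[t]>y)$ decays exponentially in $y$.

\emph{Part (b).} Suppose that sub-frame $t$ is congested, and let $s\ge1$ be the start of the run of congested sub-frames containing it. Then $t-s\le\tau[t]$. Also, $\Phi[s]\le T[s-1]+2\le T[s]+3$, so $\Phi[s]-2\Lambda T[s]\le2$. By~\eqref{eq:phi} and~\eqref{eq:clock}, $\Delta(\Phi-2\Lambda T)\le\zeta$ throughout the run. Hence
\begin{equation}\label{eq:path}
\|Q[t]\|\le3\Lambda T[t]+2+\sum_{j=s}^{t-1}\zeta[j].
\end{equation}
If $t$ is uncongested, \eqref{eq:path} holds with $s=t$.

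Let $0<I<I^*$. The vector $u$ is a point of $\cP$ multiplied by a number in $[0,1]$. Convexity of the moment generating function therefore gives $\E_te^{I\zeta}\le1$. Apply Markov's inequality to each possible value of $s$ in~\eqref{eq:path}. For every $y>0$, we get
\begin{multline*}
\PP(\|Q[t]\|\ge x)\le\PP(\tau[t]>y)\\
+(y+1)\exp\Big(-I\big(x-2-3\Lambda\sqrt{1+y/\Lambda}\big)\Big).
\end{multline*}
Taking $y=x^{3/2}$ shows that the overflow exponent is at least $I$, and hence at least $I^*$.

For the converse, let $I>I^*$. Choose $\theta\in\cP$ such that $X=\theta\cdot A-h_S(\theta)$ has $\E e^{IX}>1$. Since $\E X<0$, there is $I_0\in(0,I)$ with $\E e^{I_0X}=1$. Under every policy,
\[
\|Q[t]\|\ge\theta\cdot Q[t]\ge\max_{0\le s\le t}\sum_{j=s}^{t-1}X[j].
\]
As $t\to\infty$, the right side converges in law to the supremum $X^*$ of a random walk with bounded steps distributed as $X$. The Cram\'er--Lundberg theorem~\cite{asmussen} gives $x^{-1}\ln\PP(X^*>x)\to-I_0$. Thus no policy has an exponent above $I$, and (b) follows.

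\emph{Part (c).} Inequality~\eqref{eq:path} and the bound $\E_t\zeta\le0$ also hold at margin zero. Doob's inequality for the martingale with increments $\zeta-\E_t\zeta$ gives $\E\max_s\sum_{j=s}^{n-1}\zeta[j]\le C\sqrt n$. Since $\tau[n]\le n$, we obtain $\E\|Q[n]\|\le C(\Lambda+\sqrt{\Lambda n})$. This proves (c) for $n\ge\Lambda$. For $n<\Lambda$, it follows from $e_k(n)\le1$. \hfill$\square$

\end{document}
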